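# Smoothed analysis of the generalised assignment problem

Claude

*Autonomous unpublished manuscript*

We study the *generalised assignment problem* with $n$ independent jobs and $m$ machines, where $m$ may grow as a small power of $n$. The coefficients lie in $[0,1]$, and we assume only that certain joint densities are bounded. With high probability, for all capacities outside a small exceptional set, a polynomial time algorithm comes within $\mathrm{poly}(m)(\log n)^2/n$ of the linear programming bound. For fixed $m$ this is the true order of the gap, unless the capacities are irrelevant. For independent integer data in $\{1,\ldots,L\}$, with probabilities within a bounded factor of uniform and $\mathrm{poly}(m\log n)\le L\le n/(\mathrm{poly}(m)(\log n)^2)$, we find a proven optimal solution in polynomial time, again with high probability and for most capacities. The exponents in the running times do not depend on $m$.

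*Key words:* Smoothed analysis, generalised assignment, integrality gap.

## 1. Introduction

The *generalised assignment problem* asks for the most profitable way to distribute $n$ jobs among $m\ge2$ machines:

$$\begin{aligned}\text{Maximise}\quad &cx=\sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}\\ \text{subject to}\quad &(Ax)_i=\sum_{j=1}^n a_{ij}x_{ij}\le b_i,\quad i=1,\ldots,m,\\ &\sum_{i=1}^m x_{ij}=1,\quad j=1,\ldots,n,\qquad x_{ij}\in\{0,1\}.\end{aligned}\tag{1}$$

All weights $a_{ij}$ and profits $c_{ij}$ lie in $[0,1]$. We call this problem IP($b$) and its linear relaxation LP($b$). Their values are $z_{IP}(b)$ and $z_{LP}(b)$.

Dyer and Frieze [8] took the coefficients to be independent and uniform, $m$ to be fixed, and the capacities to lie a margin $\eta n$ inside the feasible region. They proved that $z_{LP}-z_{IP}=O((\log n)^2/n)$ with any prescribed probability less than one, and deduced that (1) can be solved in polynomial time with such a probability. They noted that the argument extends to identically distributed coefficients with positive densities. They left open other distributions, discrete data, and polynomial time for growing $m$. We address all three.

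Bounds of this kind begin with the work on knapsack problems of Lueker [14], Goldberg and Marchetti-Spaccamela [10] and Dyer and Frieze [7]. Dey, Dubey and Molinaro [5] connected them with the size of branch-and-bound trees. They have been extended to Gaussian data [2], to isotropic logconcave columns and to uniform integer weights with continuous profits [3], and to two-stage packing programs [6]. In each case the distribution is used to guarantee a supply of variables with small reduced costs. Borst, Dadush and Mikulincer [3] ask how far such bounds can extend, and point out that they can fail for perturbed worst-case instances.

Less is known under weaker assumptions. Romeijn and Romero Morales [16] give conditions for greedy algorithms for (1) to be asymptotically optimal. In the smoothed model of Spielman and Teng [18], the general exact algorithms of [1, 15] rest on pseudopolynomial solvability. This is available for fixed $m$, but (1) is strongly NP-hard when $m$ is part of the input.

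We will need only an upper bound on densities. For $\phi\ge1$, call the data *$\phi$-smooth* if the $n$ jobs are independent and, for every $j$ and all $i\ne k$,

$$(a_{ij},\,a_{kj},\,c_{ij}-c_{kj})\ \text{ has a joint density bounded by }\phi. \tag{2}$$

Different jobs may have different distributions, and profits may be correlated with weights. The uniform model has $\phi=1$. An arbitrary instance, with each coefficient independently and uniformly perturbed within an interval of length $s$, has $\phi=s^{-3}$.

In this generality some capacities must be excluded (see Section 6). Let $\mathbf 1$ be the vector of ones. We start from any $b$ for which LP($b$) is feasible and consider the capacities $b+t\mathbf 1$, $t>0$. The margin in [8] corresponds to excluding the interval $t<\eta n$. We exclude a set of the same measure, which may depend on $b$ and on the data. Logarithms are natural, and $C$ denotes a sufficiently large absolute constant.

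**Theorem 1.** *Let the data be $\phi$-smooth, let $0<\eta\le1$, and suppose that*

$$\Delta=Cm^6\phi^4\eta^{-10}(\log n)^2/n\le1 .$$

*With probability at least $1-2/n$ the following hold for every $b$ such that* LP($b$) *is feasible, and all $t>0$ outside a set of measure at most $\eta n$.*

(a) *A deterministic algorithm, whose running time is bounded by a fixed polynomial in $n$, finds a feasible solution of* IP($b+t\mathbf 1$) *with value at least $z_{LP}(b+t\mathbf 1)-\Delta$.*

(b) *Suppose that $m,\phi,\eta$ are fixed and $n$ is large. Then either it is feasible to give every job to a most profitable machine, or*

$$z_{LP}(b+t\mathbf 1)-z_{IP}(b+t\mathbf 1)\ge c_0(\log n)^2/n,\qquad c_0=c_0(m,\phi,\eta)>0 .$$

Thus the order $(\log n)^2/n$ is common to all smooth distributions. Our second result concerns integer data, which we scale into $[0,1]$.

**Theorem 2.** *Let the $mn$ pairs $(a_{ij},c_{ij})$ be independent, each taking every value in $\{1/L,2/L,\ldots,1\}^2$ with probability between $1/(\phi L^2)$ and $\phi/L^2$. Let $0<\eta\le1$ and $\Lambda=m\phi/\eta$, and suppose that*

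$$(\Lambda\log n)^C\le L\le\frac{n}{\Lambda^C(\log n)^2}.$$

*With probability at least $1-1/n$ the following holds for every $b\in L^{-1}\mathbb Z^m$ such that* LP($b$) *is feasible. For all but at most $\eta nL$ positive multiples $t$ of $1/L$,*

$$z_{IP}(b+t\mathbf 1)=\lfloor Lz_{LP}(b+t\mathbf 1)\rfloor/L,$$

*and a deterministic algorithm finds an optimal solution in time bounded by a fixed polynomial in $n$.*

The LP bound is then a proof of optimality. For example, take uniform data and equal capacities. The capacities of interest fill an interval with length of order $n/m$, and $\eta=1/(m\log n)$ excludes a vanishing fraction of them. So if $n^{\epsilon}\le L\le n^{1-\epsilon}$, the problem is solved exactly, for almost all capacities, with up to $n^{\epsilon'}$ machines, where $\epsilon'>0$ depends only on $\epsilon$. Dynamic programming would use of the order of $(nL)^m$ states.

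The upper bound on the gap also holds for the *multiple-choice multidimensional knapsack problem*, which is suggested for study in [8]. Here each of $n$ items has $k$ options, and option $l$ of item $j$ has weight $a_{lj}\in[0,1]^m$ and profit $c_{lj}\in[0,1]$. One option is chosen for each item, and the total weight must be at most $b$.

**Theorem 3.** *Fix $m,k,\phi$ and $0<\eta\le 1$. Suppose that the items are independent, and that $(a_{lj}-a_{l'j},\,c_{lj}-c_{l'j})$ has density at most $\phi$ in $\mathbb R^{m+1}$ whenever $l\ne l'$. For large $n$, with probability at least $1-1/n$, we have $z_{LP}(b)-z_{IP}(b)=O((\log n)^2/n)$ for all LP-feasible $b\in[0,n]^m$ outside a set of volume at most $\eta n^m$.*

After a translation of $b$, the case $k=2$ covers all smoothed zero-one programs with bounded coefficients and a fixed number of inequalities.

The main idea is that the variables with small reduced costs need not be supplied by the distribution. As capacities grow, jobs must change machines, while the dual prices can fall only by a bounded amount. So in *every* instance, at most values of $t$, each machine with a positive price has many jobs that are nearly tied between it and another machine. We cannot control which jobs these are. For Theorem 1(a), we use randomness only to show that *every* large enough set of nearly tied jobs has finely spaced subset sums. We never condition on the solution of a linear program.

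Section 2 contains the deterministic facts about linear programs. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5, and Section 6 discusses their limitations. The algorithms are given $\phi$ and $\eta$. For real data we count arithmetic operations and comparisons. Our linear programs have at most two nonzero entries per column, so they can be solved in strongly polynomial time [4].

## 2. Linear programming preliminaries

For a vector of *prices* $u\ge0$, define

$$v_j(u)=\max_i\,(c_{ij}-u_ia_{ij}),\qquad \bar c_{ij}(u)=v_j(u)-c_{ij}+u_ia_{ij}\ge0,\qquad D_b(u)=ub+\sum_jv_j(u).$$

If LP($b$) is feasible then $z_{LP}(b)=\min_{u\ge0}D_b(u)$, and we call a minimiser *optimal*. Every fractional assignment $x$, feasible or not, satisfies

$$cx=D_b(u)-\bar c(u)x-u(b-Ax). \tag{3}$$

The *margin* of job $j$ between machines $i$ and $k$ is

$$g_{ikj}(u)=(c_{ij}-u_ia_{ij})-(c_{kj}-u_ka_{kj})=\bar c_{kj}(u)-\bar c_{ij}(u).$$

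It depends on only two of the prices. Our first lemma is an instance of the lattice argument of Topkis [19].

**Lemma 4.** *Let $u$ be optimal for* LP($b$). *Let $w$ be optimal for the problem with capacities $b'$ from which a set $J$ of jobs, possibly empty, has been deleted. If $b_i'>b_i$ for all $i$, then $w\le u$. If $b_i'<b_i-|J|$ for all $i$, then $w\ge u$.*

**Proof.** Write $\vee,\wedge$ for coordinatewise maximum and minimum. We have $v_j(u\wedge w)=\max\{v_j(u),v_j(w)\}$ and $v_j(u\vee w)\le\min\{v_j(u),v_j(w)\}$. Hence

$$v_j(u\vee w)+v_j(u\wedge w)\le v_j(u)+v_j(w).$$

We apply this for $j\notin J$. Let $D'$ be the dual function of the second problem. Since $v_j$ is nonincreasing for $j\in J$,

$$0\le D_b(u\vee w)-D_b(u)+D'(u\wedge w)-D'(w)\le(b-b')(w-u)^+ .$$

This proves the first claim. For $j\in J$ we also have $v_j(u\wedge w)-v_j(u)\le\mathbf 1(u-w)^+$. Therefore

$$0\le D_b(u\wedge w)-D_b(u)+D'(u\vee w)-D'(w)\le(b'-b+|J|\mathbf 1)(u-w)^+ ,$$

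which proves the second. $\square$

Now fix $b$ with LP($b$) feasible. For $t>0$, let $u(t)$ be the optimal prices returned by our LP algorithm for LP($b+t\mathbf 1$). Put

$$z(t)=z_{LP}(b+t\mathbf 1),\qquad \sigma(t)=\sum_iu_i(t),\qquad U=10/\eta,\qquad t_0=n/U .$$

By Lemma 4, every $u_i(t)$ is nonincreasing. As in [8, Lemma 6],

$$n\ge z(t)=D_b(u(t))+t\sigma(t)\ge t\sigma(t), \tag{4}$$

so $\sigma(t)\le U$ for $t\ge t_0$. Given an integer $H$ with $3\le H\le t_0$, let

$$E=2HU^2/n .$$

Call $t$ *stable* if $t\ge t_0+H$ and $\sigma(t-H)-\sigma(t+H)\le E$.

**Lemma 5.** *The unstable $t>0$ have measure at most $3t_0$. This holds both for Lebesgue measure and for the measure giving mass $1/L$ to each positive multiple of $1/L$.*

**Proof.** For either measure, the integral of $\sigma(t-H)-\sigma(t+H)$ over $t\ge t_0+H$ telescopes to at most $2HU$. The integrand is nonnegative, so it exceeds $E$ on a set of measure at most $2HU/E=t_0$. The values $t<t_0+H$ contribute at most $2t_0$. $\square$

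The next lemma provides the nearly tied jobs.

**Lemma 6.** *Let $0<t<t'$ and $u_i(t')>0$, and put $u=u(t)$. Then at least $t'-t$ jobs $j$ satisfy both $\bar c_{ij}(u)\le u_i-u_i(t')$ and $\bar c_{kj}(u)=0$ for some $k\ne i$.*

**Proof.** Let $x,x'$ be optimal solutions at $t,t'$, and let $u'=u(t')\le u$. Machine $i$ is full in both, so its load increases by $t'-t$. Hence $x'_{ij}>x_{ij}$ for at least $t'-t$ jobs. Each of these has $x_{kj}>0$ for some $k\ne i$, and so $\bar c_{kj}(u)=0$. Also $x'_{ij}>0$ gives $v_j(u)\le v_j(u')=c_{ij}-u_i'a_{ij}$. Thus $\bar c_{ij}(u)\le(u_i-u_i')a_{ij}$. $\square$

We use a two-sided form of the rounding of Shmoys and Tardos [17].

**Lemma 7.** *Given a fractional assignment $x$, we can find in polynomial time an integral assignment $\xi$, with support inside that of $x$, such that $|(A\xi)_i-(Ax)_i|\le1$ for all $i$.*

**Proof.** For each machine $i$, form a directed path which has one node for each job, in order of decreasing $a_{ij}$, and ends at a common sink. Let job $j$ send flow $x_{ij}$ to its node on path $i$. There is an integral flow in which each job still sends one unit and every arc flow is rounded up or down. The partial sums of $\xi_{ij}-x_{ij}$ along path $i$ then have absolute value at most 1. Summation by parts bounds the change of load by $\max_ja_{ij}$. $\square$

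At a stable $t$ we can set aside a few jobs without disturbing the prices much.

**Lemma 8.** *Let $t$ be stable, let $J$ be a set of at most $H-3$ jobs, and let $x^0$ be a fractional assignment of $J$. In polynomial time we can find prices $w$ and an extension $x$ of $x^0$ to all jobs such that*

(i) *$u(t+H)\le w\le u(t-H)$, and $\bar c_{ij}(w)\le\bar c_{ij}(u(t-H))+E$ for all $i,j$;*

(ii) *each $j\notin J$ is wholly assigned to a machine $i$ with $\bar c_{ij}(w)=0$;*

(iii) *the slacks $s_i=b_i+t-(Ax)_i$ satisfy $s_i\ge1$, and $s_i\le3$ whenever $w_i>0$.*

**Proof.** Solve the LP for the jobs outside $J$, with capacities $b'=b+(t-2)\mathbf 1-Ax^0$. For every $i$ we have $b_i+t-H<b_i'<b_i+t+H-|J|$. So this LP is feasible, and Lemma 4 places its prices $w$ between $u(t+H)$ and $u(t-H)$. Passing from $u(t-H)$ to $w$ raises $v_j$ by at most $E$ and does not raise any price, which gives (i). Rounding the solution by Lemma 7 gives (ii) and (iii). $\square$

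## 3. Proof of Theorem 1

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for distance to the nearest integer. If $X$ is a sum of independent indicators with mean $\mu$, the usual exponential moment bounds give, for $s>0$,

$$\Pr(X\ge2\mu+s)\le e^{-s},\qquad \Pr(X\le\tfrac12\mu-s)\le e^{-s},\qquad \Pr(X\ge s)\le(e\mu/s)^s. \tag{5}$$

We begin with a deterministic criterion for a point to be close to a subset sum. The Fourier method used here is that of [3, 9, 11, 12]. Part (b) is for Section 4.

**Lemma 9.** *Let $n\ge81d$ and $1\le N,R\le n$. Let $y_1,\ldots,y_N\in\mathbb R^d$ have length at most $R$, and let $y^*$ be within distance $R$ of $\bar y=\frac12\sum_jy_j$. Put $\Psi(\theta)=\sum_j\|\theta\cdot y_j\|^2$.*

(a) *Suppose that $\Psi(\theta)\ge2d\log n$ whenever $|\theta|\ge1/(6R)$ and $|\theta|_\infty\le n^{9d}$. Then some subset sum of the $y_j$ is within $n^{-3}$ of $y^*$ in every coordinate.*

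(b) *Suppose that $y^*$ and the $y_j$ lie in a full-rank lattice $\Gamma$, with $\det\Gamma\ge n^{-d}$, which has a basis of vectors of length at most $R$. Suppose that $\Psi(\theta)\ge2d\log n$ whenever $\theta$ is at distance at least $1/(6R)$ from the dual lattice $\Gamma^*$. Then $y^*$ is a subset sum.*

**Proof.** Let $S$ be the sum of a uniformly random subset. The real part of the mean of $e^{2\pi\mathrm i\theta\cdot(S-y^*)}$ is

$$F(\theta)=\cos\big(2\pi\theta\cdot(\bar y-y^*)\big)\prod_j\cos(\pi\theta\cdot y_j).$$

Since $|\cos\pi x|\le e^{-4\|x\|^2}$, we have $|F|\le n^{-8d}$ wherever $\Psi\ge2d\log n$.

On the ball $|\theta|\le1/(6R)$ we have $F\ge0$. This ball contains the cube $|\theta|_\infty\le1/(6R\sqrt{dN})$, on which $F\ge\frac12(1-\pi^2/72)>0.4$. One third of the volume of this cube is at least $(9R\sqrt{dN})^{-d}\ge n^{-2d}$.

For (a), let $\zeta=n^{-3}$ and $K(\theta)=\prod_l\big(\sin(\pi\zeta\theta_l)/(\pi\zeta\theta_l)\big)^2$. By Fourier inversion, the mean of $\prod_l(1-|S_l-y_l^*|/\zeta)^+$ is $\zeta^d\int KF$. It suffices to show that this is positive. As $K\ge0.9$ on the cube, the ball contributes at least $n^{-2d}$ to $\int KF$. As $\int K=\zeta^{-d}$, the rest of the region $|\theta|_\infty\le n^{9d}$ contributes at most $n^{-5d}$ in absolute value. The integral of $K$ outside that region is at most

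$$2d\pi^{-2}\zeta^{-d-1}n^{-9d}\le\tfrac14n^{-2d}.$$

Hence $\int KF>0$.

For (b), we have $\Pr(S=y^*)=\det\Gamma\int_VF$, where $V$ is the Voronoi cell of $\Gamma^*$. Nonzero vectors of $\Gamma^*$ have length at least $1/R$, so $V$ contains the ball. The volume of $V$ is at most $n^d$, so $\int_VF\ge n^{-2d}-n^{-7d}>0$. $\square$

For the rest of this section put

$$\delta=\frac{10^{-5}}{\phi mU^2},\qquad N=\lceil8\delta^{-2}\log n\rceil,\qquad H=2mN,\qquad\text{so that}\quad E=\frac{4mNU^2}{n}.$$

If $C$ is large enough, then $3mNE=12m^2N^2U^2/n\le\Delta\le1$. In particular $H\le t_0$, and $m,N,U\le\sqrt n$.

**Lemma 10.** *With probability at least $1-1/n$ the following holds for all $i\ne k$, all $u\in[0,U]^m$, and all $\theta\in\mathbb R^2$ with $|\theta|\ge\frac1{18}$ and $|\theta|_\infty\le n^{18}$. At most $N/2$ jobs satisfy both*

$$|g_{ikj}(u)|\le E\qquad\text{and}\qquad\|\theta_1a_{ij}-\theta_2a_{kj}\|\le\delta .$$

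**Proof.** Round $u_i,u_k,\theta_1,\theta_2$ to multiples of $1/n$. A job satisfying the two inequalities satisfies them for the rounded values, with $2E$ and $2\delta$ in place of $E$ and $\delta$. There are at most $n^{45}$ choices for $i,k$ and the rounded values.

Fix one choice. Some coordinate of $\theta$, say $\theta_1$, has absolute value at least $\frac1{30}$. For each value of $a_{kj}$, the second inequality confines $a_{ij}$ to a set of measure at most $4\delta(|\theta_1|+1)/|\theta_1|\le124\delta$. Given both weights, the first confines $c_{ij}-c_{kj}$ to an interval of length $4E$. By (2), the mean number of such jobs is at most $496n\phi E\delta\le N/50$. By (5), the number exceeds $N/2$ with probability at most $e^{-N/4}\le n^{-46}$. $\square$

**Proof of Theorem 1(a).** Assume the conclusion of Lemma 10, and let $t$ be stable. By Lemma 5 this excludes measure at most $3t_0=0.3\eta n$. Consider the following algorithm.

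*Step 1.* Compute $u=u(t-H)$ and $I=\{i:u_i(t+H)>0\}$.

*Step 2.* For each $i\in I$, choose a machine $k(i)\ne i$ and a set $J_i$ of $N$ jobs with $\bar c_{ij}(u)\le E$ and $\bar c_{k(i)j}(u)=0$. The sets $J_i$ are to be disjoint.

*Step 3.* Split each job of $J_i$ equally between $i$ and $k(i)$. Apply Lemma 8 to obtain $w$, $x$ and slacks $s_i$.

*Step 4.* For each $i\in I$, assign the jobs of $J_i$ integrally to $i$ and $k(i)$. Do this so that the two loads change by $s_i-3mn^{-3}$ and $0$ respectively, each with error at most $3n^{-3}$.

Step 2 is possible by Lemma 6, which offers $2H=4mN$ jobs for each $i\in I$. At most $mN$ have already been used, so $N$ of the others share a machine $k$.

For Step 4, let $y_j=(a_{ij},-a_{k(i)j})$ for $j\in J_i$. Giving a subset $S$ to machine $i$ and the rest to $k(i)$ changes the two loads by $\sum_{j\in S}y_j-\bar y$. All jobs of $J_i$ have $|g_{ik(i)j}(u)|\le E$. So Lemma 10 gives $\Psi(\theta)\ge\delta^2N/2\ge4\log n$ throughout the range required by Lemma 9(a) with $d=2$ and $R=3$. Also $w_i>0$, so $1\le s_i\le3$. Thus there is a subset with error at most $n^{-3}$. Rounding the coordinates of the $y_j$ to multiples of $n^{-4}$ and tabulating all subset sums by dynamic programming finds one with error at most $3n^{-3}$. The table is two-dimensional, so this takes polynomial time.

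Let $\xi$ be the resulting assignment. Each machine is affected by at most $m$ of the errors. So the final slack lies in $[0,6mn^{-3}]$ for $i\in I$. For $i\notin I$ it is positive, and it is at most 4 if $w_i>0$. Hence $\xi$ is feasible. Moreover $\sum_{i\notin I}w_i\le E$, and each job in $\bigcup J_i$ has reduced cost at most $2E$ at prices $w$. By (3),

$$z(t)-c\xi\le D_{b+t\mathbf 1}(w)-c\xi\le2mNE+4E+6mUn^{-3}\le3mNE\le\Delta.\qquad\square$$

**Proof of Theorem 1(b).** Now $m,\phi,\eta$ are fixed. We claim that there is a constant $B$ such that, with probability at least $1-1/n$,

$$\#\{(i,k,j):i\ne k,\ |g_{ikj}(u)|\le r\}\le\tfrac18\log n+Bnr\qquad\text{for all }u\in[0,U]^m,\ r\ge0. \tag{6}$$

We may assume $r\le1$. Fix $i,k$, round the two prices to multiples of $1/n$, and replace $r$ by $l/n$, where $l=\lceil nr\rceil+2$. There are $O(n^3)$ cases, and in each the mean number of jobs is at most $2\phi l$. By (5), the number reaches $(\log n)/(16m^2)+B'l$ with probability at most

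$$(2e\phi/B')^{(\log n)/(16m^2)}\le n^{-10},$$

if $B'$ is a large enough constant. Summing over $i,k$ gives (6) for large $n$, with $B=m^2B'$.

Assume (6), and put $\Delta_0=(\log n)^2/(64Bn)$. We show that the conclusion of (b), with $c_0=1/(64B)$, fails only on a set of $t\ge t_0$ of measure $o(n)$. Together with the unstable values, this is less than $\eta n$.

If $\sigma(t-1)=0$, an optimal solution at $t-1$ uses only most profitable machines, and Lemma 7 rounds it to an assignment feasible at $t$. The $t$ with $\sigma(t)=0<\sigma(t-1)$ have measure at most 1. By Lemma 6 and (6), any two values of $t$ with $0<\sigma(t)<n^{-1/4}$ differ by $O(n^{3/4})$.

There remain the $t$ with $n^{-1/4}\le\sigma(t)\le U$. Divide them into $O(n)$ classes according to $\lfloor n\sigma(t)\rfloor$, and choose one price vector $\hat u$ from each class. By monotonicity, each reduced cost varies by at most $1/n$ within a class. Put $r_{ij}=(\bar c_{ij}(\hat u)-1/n)^+$. If the gap at some $t$ in the class is at most $\Delta_0$, then by (3) an optimal assignment $\xi$ satisfies $\sum r_{ij}\xi_{ij}\le\Delta_0$.

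For any $\lambda>0$, the number of such assignments is at most

$$e^{\lambda\Delta_0}\prod_j\sum_ie^{-\lambda r_{ij}}\le\exp\Big(\lambda\Delta_0+\sum\nolimits'e^{-\lambda r_{ij}}\Big),$$

where $\sum'$ omits one entry of zero reduced cost for each job. By (6),

$$\sum\nolimits'e^{-\lambda r_{ij}}\le\int_0^\infty\lambda e^{-\lambda r}\big(\tfrac18\log n+B(nr+1)\big)\,dr=\tfrac18\log n+B+Bn/\lambda .$$

Taking $\lambda=8Bn/\log n$ gives $O(n^{3/8})$ assignments for each class, and $O(n^{11/8})$ in all.

Finally, some machine has price at least $n^{-1/4}/m$. By (3), its slack under $\xi$ lies in $[0,mn^{1/4}\Delta_0]$. So one assignment accounts for a set of $t$ of measure at most $m^2n^{1/4}\Delta_0$. The total measure is $O(n^{5/8}(\log n)^2)=o(n)$. $\square$

## 4. Proof of Theorem 2

We now have to reach a prescribed profit exactly. This makes the subset sum problems three-dimensional. It also means avoiding prices close to rationals with small denominators, since these impose congruence conditions on the weights of nearly tied jobs.

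Keep $U$ and $t_0$ as in Section 2, and define in turn

$$\kappa=\frac1{8m\phi},\qquad\rho=\frac{\kappa}{8U},\qquad\delta=\frac{\rho}{30000},\qquad\nu=\frac{2^{14}\phi^2\log n}{\kappa\delta^2},\qquad N=\lceil9\phi^2\nu\rceil,\qquad H=2mN,$$

$$\varepsilon=\frac1{100mNU},\qquad f=4mN\varepsilon=\frac1{25U},\qquad Q=\Big\lceil\frac{400}{\varepsilon\rho}\Big\rceil,\qquad n'=\Big\lceil\frac{\nu L}{\rho^3\varepsilon}\Big\rceil .$$

Each of $N,1/\varepsilon,Q$ is at most $\Lambda^{O(1)}\log n$, and $n'\le\Lambda^{O(1)}L(\log n)^2$, with absolute implied constants. So for large $C$ the hypothesis on $L$ gives

$$66m^2\phi^2U^2Q^4\le L\le n/2,\qquad E\le\varepsilon/L,\qquad2m^2n'\le n. \tag{7}$$

These imply the minor requirements $H\le t_0$, $\kappa L\ge8$ and $3/n\le\delta$.

Call a real number $\lambda$ *generic* if $\|q\lambda\|\ge Q^2/L$ for $q=1,\ldots,Q$. By Dirichlet's theorem, a generic $\lambda$ has

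$$Q^2/L\le\|q\lambda\|\le1/Q\qquad\text{for some }1\le q\le Q. \tag{8}$$

For an ordered pair $(i,k)$ and prices $u$, define the lattice

$$\Gamma=\Big\{\Big(\frac{\alpha}{L},\ \frac{\alpha'}{L},\ \frac{p-u_i\alpha+u_k\alpha'}{\varepsilon}\Big):(\alpha,\alpha',p)\in\mathbb Z^3\Big\},\qquad\det\Gamma=\frac1{\varepsilon L^2}.$$

The *type* of job $j$ is the integer vector $L(a_{ij},a_{kj},c_{ij}-c_{kj})$. Its image in $\Gamma$ is

$$y_j=(a_{ij},\ a_{kj},\ Lg_{ikj}(u)/\varepsilon).$$

Let $\mathcal B(h)$ be the cube $(0,\rho]^2\times(h,h+\rho]$, and put $M=\rho^3\varepsilon L^2$.

**Lemma 11.** *Suppose that $u_i$ is generic.*

(a) *$\Gamma$ has a basis of vectors of length at most $\rho/100$. Every point whose second coordinate is a multiple of $1/L$ is within distance $\rho$ of a point of $\Gamma$ with the same second coordinate.*

(b) *Each $\mathcal B(h)$ contains between $M/2$ and $2M$ points of $\Gamma$.*

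(c) *If $\theta$ is at distance at least $\frac1{60}$ from $\Gamma^*$, then at least $M/32$ points $y\in\Gamma\cap\mathcal B(0)$ have $\|\theta\cdot y\|\ge3\delta$.*

**Proof.** By (8) there is an integer vector $(q,0,p)$, with $1\le q\le Q$, on which the form $p-u_i\alpha+u_k\alpha'$ has absolute value between $Q^2/L$ and $1/Q$. On $(0,0,1)$ and on $(0,1,-\lfloor u_k\rfloor)$ the form lies in $[0,1]$. Adding or subtracting at most $L/Q^2$ copies of $(q,0,p)$ reduces each of these two values to at most $1/Q$ in absolute value, while keeping $|\alpha|\le L/Q$. We obtain three independent vectors of $\Gamma$ of length at most $2/(\varepsilon Q)\le\rho/200$. The first two have second coordinate zero, which gives the second assertion of (a).

By [13, Section 1], a three-dimensional lattice has a basis $\beta_1,\beta_2,\beta_3$ with $|\beta_1||\beta_2||\beta_3|\le3\det\Gamma$, in which each $|\beta_l|$ is at most twice the largest length among any three independent lattice vectors. This completes (a).

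Tile space by fundamental parallelepipeds of this basis, centred at the lattice points. Comparing volumes shows that a cube of side at least $\rho/2$ contains its volume divided by $\det\Gamma$ lattice points, to within a factor 2. This gives (b).

For (c), the dual basis satisfies $|\beta_l^*|\le3/|\beta_l|$. Modulo $\Gamma^*$, write $\theta=\sum\vartheta_l\beta_l^*$ with $|\vartheta_l|\le\frac12$. This vector has length at least $\frac1{60}$, so $|\vartheta_l|\ge|\beta_l|/540$ for some $l$. Let $r\ge1$ be the largest integer with $r|\beta_l|\le\rho/4$ and $r|\vartheta_l|\le\frac12$. One of these inequalities fails for $2r$, so

$$\|\theta\cdot r\beta_l\|=r|\vartheta_l|\ge\rho/4320\ge6\delta .$$

The open cube of side $\rho/2$ concentric with $\mathcal B(0)$ contains at least $M/16$ lattice points $y$. For each of them, both $y$ and $y+r\beta_l$ lie in $\mathcal B(0)$, and at least one has the required property. No point is counted more than twice. $\square$

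We next find jobs that realise these lattice points. For each ordered pair $(i,k)$, reserve in advance two *pools* of $n'$ jobs, all pools being disjoint. Call $j$ a *corner job* for $(i,k)$ if

$$a_{ij},a_{kj}\le\rho,\qquad c_{ij},c_{kj}\ge1-\kappa,\qquad c_{lj}\le1-2\kappa\quad(l\ne i,k).$$

At any prices in $[0,U]^m$, machines $i$ and $k$ are strictly better for such a job than all others. So its reduced costs on these two machines are $0$ and $|g_{ikj}|$, in some order.

**Lemma 12.** *With probability at least $1-1/n$ the following hold for all $i\ne k$ and all $u\in[0,U]^m$. In* (b) *and* (c), *$u_i$ is assumed to be generic.*

(a) *At most $10n\phi^2Q^2/L+50\log n$ jobs have $|g_{ikj}(u)|\le2Q^2/L$.*

(b) *The set $J_{ik}$ of corner jobs in the first pool with $y_j\in\mathcal B(0)$ has at most $N$ members. It satisfies $\sum_{j\in J_{ik}}\|\theta\cdot y_j\|^2\ge6\log n$ for every $\theta$ at distance at least $\frac1{60}$ from $\Gamma^*$.*

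(c) *For every $h\in[0,2/\varepsilon]$, the second pool contains a corner job with $y_j\in\mathcal B(h)$.*

**Proof.** There are at most $n^3$ possible types. Call the set of types lying in two given halfspaces a *slab*. Halfspaces in $\mathbb R^3$ have VC-dimension 4, so there are at most $n^{24}$ slabs. A *test set* is a slab, or the set of types $\tau$ in a slab that satisfy $\|\omega\cdot\tau\|\ge2\delta$ for a given $\omega\in n^{-2}\mathbb Z^3$. Only $\omega$ modulo $\mathbb Z^3$ matters, so there are at most $n^{31}$ test sets.

For each pair and each test set, count the jobs whose type is in the set. Count also the corner jobs in each of the two pools whose type is in the set. By (5), with probability at least $1-1/n$, every such count lies between $\frac12\mu-50\log n$ and $2\mu+50\log n$, where $\mu$ is its mean. Assume this.

Each type has probability at most $\phi^2/L^3$. The condition in (a) defines a slab with at most $(4Q^2+1)L^2$ types, and (a) follows.

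A lattice point of $\mathcal B(h)$, with $0\le h\le2/\varepsilon$, prescribes a profit difference of absolute value at most $U\rho+3/L\le\kappa/2$. At least $\kappa L/2$ pairs of profits in $[1-\kappa,1]$ have this difference. Each other machine violates the corner condition with probability at most $3\kappa\phi<1/(2m)$. So a given job is a corner job with this image with probability at least $\kappa/(4\phi^2L^3)$.

Now $\nu\le n'M/L^3\le2\nu$. The mean of $|J_{ik}|$ is therefore at most $4\phi^2\nu$, and $|J_{ik}|\le N$. On the other hand, suppose that a test set contains the types of at least $M/32$ lattice points of $\mathcal B(h)$. Then its mean number of corner jobs in either pool is at least

$$\frac{\kappa\nu}{128\phi^2}=128\delta^{-2}\log n,$$

so the actual number is at least $6\delta^{-2}\log n$. With Lemma 11(b) this proves (c).

To finish (b), note that $\theta\cdot y$ is a linear form in the type. Rounding its coefficients to multiples of $n^{-2}$ changes its values by at most $3L/n^2\le\delta$. Use the rounded form, with the slab $0<y_3\le\rho$, to define a test set. It contains the types of the $M/32$ points of Lemma 11(c), and all its members have $\|\theta\cdot y\|\ge\delta$. So at least $6\delta^{-2}\log n$ jobs of $J_{ik}$ each contribute at least $\delta^2$ to the sum. $\square$

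Assume the conclusions of Lemma 12 from now on. The parameter $t$ ranges over the positive multiples of $1/L$, each with mass $1/L$. Call $t$ *good* if it is stable and either $u(t-H)=0$ or both of the following hold:

(G1) $\sigma(t-H)$ and all positive coordinates of $u(t-H)$ are generic;

(G2) the fractional part of $Lz(t)$ is at least $f$.

**Lemma 13.** *The values of $t$ that are not good have measure at most $5t_0<\eta n$.*

**Proof.** The unstable values have measure at most $3t_0$.

The nongeneric numbers in $(0,U]$ are covered by $3Q^2U$ intervals of length $2Q^2/L$. Suppose that some $u_i$, or $\sigma$, is positive and lies in one such interval at both $t$ and $t'$, where $t_0\le t<t'$. In either case, some price is positive at $t'$ and has fallen by at most $2Q^2/L$ since $t$. Lemmas 6 and 12(a) give

$$t'-t+1/L\le m\big(10n\phi^2Q^2/L+50\log n\big)+1/L\le11mn\phi^2Q^2/L .$$

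Sum over the intervals and the $m+1$ functions. By (7), the stable $t$ with $u(t-H)\ne0$ that violate (G1) have measure at most $66m^2\phi^2UQ^4n/L\le t_0$.

If $u(t-H)\ne0$ then some capacity is binding at $t-H$, so $t\le2n$. Divide $(0,2n]$ into unit intervals. Consider one that contains a stable $t^*$ for which $\sigma^*=\sigma(t^*-H)$ is generic. Since $\sigma(t)$ is a supergradient of the concave function $z$, throughout this interval

$$|Lz(t)-Lz(t^*)-L(t-t^*)\sigma^*|\le LE\le\varepsilon .$$

Hence (G2) can fail only if $(Lt)\sigma^*$ lies in a certain arc of length $2f$ modulo 1.

Take $q$ from (8) for $\sigma^*$, and put $\psi=\|q\sigma^*\|$. The $L$ consecutive integers $Lt$ fall into $q$ residue classes, each with at most $2L/q$ members. Along a class, $(Lt)\sigma^*$ moves round the circle in steps of $\psi$. It passes the arc at most $2L\psi/q+2\le4L\psi/q$ times, with at most $2f/\psi+1$ terms in each pass. So at most $4L(2f+\psi)\le12fL$ values in the interval violate (G2). Over all such intervals, these have measure at most $24fn\le t_0$. $\square$

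**Proof of Theorem 2.** Let $t$ be good, and put $u=u(t-H)$ and $z^*=\lfloor Lz(t)\rfloor/L$. Since $z_{IP}\le z^*$, it suffices to find a feasible assignment of value $z^*$. If $u=0$, rounding an optimal solution at $t-H$ by Lemma 7 gives every job a most profitable machine, and we are done. Otherwise, number the machines so that $u_1>0$. Then $u_1$ is generic.

*Step 1: set jobs aside.* For $k=2,\ldots,m$, split each job of $J_{1k}$ equally between machines 1 and $k$. Apply Lemma 8 to obtain $w$, $x$ and slacks $s$. Each split job has reduced costs at most $\rho\varepsilon/L+E\le2\varepsilon/L$ on its two machines at prices $w$. Hence $\bar c(w)x\le f/(2L)$. Let

$$G=D_{b+t\mathbf 1}(w)-\bar c(w)x-z^*=cx+ws-z^* .$$

By weak duality and (G2), $G\ge f/(2L)>E$. By (3) at prices $u(t)$, we have $cx\le z(t)-u(t)s$. Lemma 8 then gives

$$G\le z(t)-z^*+(w-u(t))s\le1/L+3E\le2/L .$$

*Step 2: remove the surplus $G$ with one job.* Apply Lemma 12(c) to the pair $(1,2)$ with $h=LG/\varepsilon$. It gives a corner job $j$, not among the split jobs, with $G<g_{12j}(u)\le G+\rho\varepsilon/L$. Its margins at $u$ and $w$ differ by at most $E$. So $g_{12j}(w)>0$, which means that $x$ places $j$ on machine 1. Move it to machine 2, and continue to write $x$ for the result. This adds $g_{12j}(w)$ to $\bar c(w)x$, so now

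$$|D_{b+t\mathbf 1}(w)-\bar c(w)x-z^*|\le2\varepsilon/L. \tag{9}$$

All slacks remain nonnegative, and they are at most 4 where $w_i>0$.

Define target loads $\ell_i\le b_i+t$ as follows. If $w_i>0$, let $\ell_i=b_i+t$. Otherwise let $\ell_i$ be $(Ax)_i$ rounded down to a multiple of $1/L$. Then $|\ell_i-(Ax)_i|\le4$ for all $i$, and $w\ell=w(b+t\mathbf 1)$. Put

$$\gamma(x)=\frac L\varepsilon\big(z^*-cx-u(\ell-Ax)\big).$$

By (3) and (9), $|\gamma(x)|\le2+4EL/\varepsilon\le6$.

*Step 3: bring machines $3,\ldots,m$ to their targets.* Suppose that a subset $S\subseteq J_{1k}$ is given to machine 1 and the rest of $J_{1k}$ to machine $k$. Write $(d_1,d_2,d_3)=\sum_{j\in S}y_j-\bar y$. Then the load of machine 1 increases by $d_1$, the load of machine $k$ decreases by $d_2$, and $\gamma$ decreases by $d_3$. By Lemmas 11(a), 12(b) and 9(b), with $R=10$, every point of $\Gamma$ within distance 10 of $\bar y$ is such a subset sum.

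For $k\ge3$ we require $d_2=(Ax)_k-\ell_k$. This prescribes a multiple of $1/L$ for the second coordinate of the subset sum, because the only split jobs on machine $k$ are those of $J_{1k}$. By Lemma 11(a) there is a lattice point with this second coordinate and with $|d_1|,|d_3|\le\rho\le1/m$. Assign $J_{1k}$ accordingly. After doing this for every $k\ge3$, we have

$$|\ell_1-(Ax)_1|\le5,\qquad|\ell_2-(Ax)_2|\le4,\qquad|\gamma(x)|\le7 .$$

*Step 4: fix the last two loads and the profit.* Only $J_{12}$ is still split. We seek $S\subseteq J_{12}$ that gives loads $\ell_1,\ell_2$ and total profit $z^*$. These requirements prescribe $\sum_Sa_{1j}$, $\sum_Sa_{2j}$ and $\sum_S(c_{1j}-c_{2j})$ as multiples of $1/L$, so they prescribe a point of $\Gamma$. Its displacement from $\bar y$ is

$$\big(\ell_1-(Ax)_1,\ (Ax)_2-\ell_2,\ \gamma(x)\big),$$

which has length at most $\sqrt{90}<10$. So $S$ exists. The resulting assignment has loads $\ell\le b+t\mathbf 1$ and value $z^*$.

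The subsets in Steps 3 and 4 are found by tabulating all subset sums of the types, in tables with $O((nL)^3)$ entries. The other steps are clearly polynomial, and Lemma 13 bounds the number of exceptional $t$. $\square$

## 5. Extension to multiple-choice knapsack problems

Here we prove Theorem 3. With $v_j(u)=\max_l(c_{lj}-u\cdot a_{lj})$, both (3) and (4) remain valid. Prices need no longer be monotone, so we use concavity and average over all coordinate directions $e_i$. Implied constants may depend on $m,k,\phi,\eta$. Write $z=z_{LP}$, and put

$$t_0=\frac{\eta n}{2m},\quad U=\frac{4m}\eta,\quad R=3m^2,\quad N=\lceil K\delta^{-2}\log n\rceil,\quad H=6mN,\quad E=\frac{2mHU}{\eta n},$$

where $\delta$ and $K$ are constants to be chosen.

We first repeat the argument of Lemma 10. Let $u\in[0,U]^m$, and let $\theta$ be in the range of Lemma 9(a) with $d=m$. Count the items having two options whose difference $(a,c)$ satisfies $|c-u\cdot a|\le2E$ and $\|\theta\cdot a\|\le\delta$. After rounding $u,\theta$ to multiples of $1/n$ and doubling the two tolerances, there are $n^{O(1)}$ cases. In each, the mean count is $O(nE\delta)=O(\delta N)$, with a constant independent of $\delta$ and $K$. Choose $\delta$ so that the mean is at most $N/8$, and then choose $K\ge4m$ large. By (5), with probability at least $1-1/n$ all the counts are at most $N/2$. Assume this.

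Discard those feasible $b\in[0,n]^m$ for which $b-t_0\mathbf 1$ is infeasible. Integrating along lines parallel to $\mathbf 1$ shows that they have volume at most $mt_0n^{m-1}=\frac12\eta n^m$. Whenever $b-t_0\mathbf 1$ is feasible, (4) bounds the sum of the optimal prices at $b$ and at $b-He_i$ by $U$. Thus $0\le z(b)-z(b-He_i)\le HU$.

The second difference $2z(b)-z(b-He_i)-z(b+He_i)$ is nonnegative. Its integral over the remaining $b$ on any line in direction $e_i$ telescopes to at most $H^2U$. So, after discarding further volume at most $mH^2Un^{m-1}/(HE)=\frac12\eta n^m$, all $m$ second differences are at most $HE$. Fix such a $b$, with optimal prices $u$. Since $z(b\mp He_i)\le z(b)\mp Hu_i$, we obtain

$$z(b\pm He_i)\ge z(b)\pm Hu_i-HE\qquad(i=1,\ldots,m). \tag{10}$$

If $u=0$, let $J$ be empty. Otherwise choose $i$ with $u_i>0$, and let $x,x'$ be basic optimal solutions at $b$ and $b-He_i$. Their loads in row $i$ differ by at least $H$, so they differ on at least $H$ items. Each splits at most $m$ items, and $\bar c(u)x'\le HE$ by (3) and (10). Hence at least $H/2-2m\ge N$ items have one option of reduced cost zero and another of reduced cost at most $2E$. Let $J$ consist of $N$ of them, and let $x^0$ split each equally between these two options.

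Solve the LP for the items outside $J$, with capacities $b-(m+1)\mathbf 1-Ax^0$. It is feasible for large $n$. Its prices $w$ minimise $D_b(w)-(m+1)w\mathbf 1-\bar c(w)x^0$. Each reduced cost changes by at most $2|w-u|_1$ between $u$ and $w$, so

$$D_b(w)-D_b(u)\le(m+1+2N)|w-u|_1\le3N|w-u|_1 .$$

Weak duality at $b\pm He_i$, together with (10), gives

$$D_b(w)-D_b(u)\ge H|w-u|_\infty-HE\ge6N|w-u|_1-HE .$$

Therefore $|w-u|_1\le2mE$.

Take a basic optimal solution of this LP and round its at most $m$ split items within their supports. With $x^0$ restored, all slacks are at least 1, and they are at most $2m+1$ where $w_i>0$. If $u=0$, then (3) already bounds the gap by $O(E)$.

Otherwise, the differences between the weights of the two chosen options of the items in $J$ satisfy $\Psi(\theta)\ge\delta^2N/2\ge2m\log n$ in the required range. By Lemma 9(a), we can make $J$ integral so that the slacks with $w_i>0$ fall into $[0,2n^{-3}]$, while the others change by at most $n^{-3}$. The solution is feasible, and (3) bounds its distance from $z(b)$ by

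$$N(2E+4mE)+O(n^{-3})=O((\log n)^2/n).\qquad\square$$

## 6. Final remarks

(1) The exceptional set in Theorem 1 cannot be confined to the neighbourhood of the feasibility boundary. Take $m=2$, with $c_{1j}\in[\frac23,1]$, $c_{2j}\in[0,\frac13]$, all weights in $[\frac12,1]$, and ample capacity on machine 2. Suppose the capacity of machine 1 is $\sum_ja_{1j}-\frac1{10}$. Relative to $\sum_jc_{1j}$, the LP loses at most $\frac15$, while every integer solution loses at least $\frac13$. Our theorems give no guarantee at one prescribed capacity vector, as [8] does for the uniform model.

(2) We have not tried to optimise the powers of $m$, $\phi$ and $1/\eta$. They are large, so the permitted growth of $m$ is only a small power of $n$.

(3) In Theorem 2, the lower bound on the probabilities ensures that every pair of machines shares nearly tied jobs. Without some such connection, an instance could separate into parts which each lose their own fractional part of the LP bound. The upper limit on $L$ is the point at which the unit of profit $1/L$ meets the order of the gap in Theorem 1. Whether a proven optimum can be found in polynomial time for real data and growing $m$ is not settled here.

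## References

[1] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM Journal on Computing* 35 (2006) 855–881.

[2] S. Borst, D. Dadush, S. Huiberts and S. Tiwari, "On the integrality gap of binary integer programs with Gaussian data," *Mathematical Programming* 197 (2023) 1221–1263.

[3] S. Borst, D. Dadush and D. Mikulincer, "Integrality gaps for random integer programs via discrepancy," in: *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms* (2023); arXiv:2203.11863.

[4] D. Dadush, Z.K. Koh, B. Natura, N. Olver and L.A. Végh, "A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column," in: *Proceedings of the 56th ACM Symposium on Theory of Computing* (2024).

[5] S.S. Dey, Y. Dubey and M. Molinaro, "Branch-and-bound solves random binary IPs in polytime," in: *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms* (2021).

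[6] S.S. Dey, M. Molinaro and J. Xu, "Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs," arXiv:2604.23383 (2026).

[7] M.E. Dyer and A.M. Frieze, "Probabilistic analysis of the multidimensional knapsack problem," *Mathematics of Operations Research* 14 (1989) 162–176.

[8] M. Dyer and A. Frieze, "Probabilistic analysis of the generalised assignment problem," *Mathematical Programming* 55 (1992) 169–181.

[9] C. Franks and M. Saks, "On the discrepancy of random matrices with many columns," *Random Structures and Algorithms* 57 (2020) 64–96.

[10] A.V. Goldberg and A. Marchetti-Spaccamela, "On finding the exact solution of a zero-one knapsack problem," in: *Proceedings of the 16th ACM Symposium on Theory of Computing* (1984) pp. 359–368.

[11] R. Hoberg and T. Rothvoss, "A Fourier-analytic approach for the discrepancy of random set systems," in: *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms* (2019).

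[12] G. Kuperberg, S. Lovett and R. Peled, "Probabilistic existence of regular combinatorial structures," *Geometric and Functional Analysis* 27 (2017) 919–972.

[13] A.K. Lenstra, H.W. Lenstra and L. Lovász, "Factoring polynomials with rational coefficients," *Mathematische Annalen* 261 (1982) 515–534.

[14] G.S. Lueker, "On the average difference between the solutions to linear and integer knapsack problems," in: *Applied Probability–Computer Science: The Interface, Vol. I* (Birkhäuser, Boston, 1982) pp. 489–504.

[15] H. Röglin and B. Vöcking, "Smoothed analysis of integer programming," *Mathematical Programming* 110 (2007) 21–56.

[16] H.E. Romeijn and D. Romero Morales, "A class of greedy algorithms for the generalized assignment problem," *Discrete Applied Mathematics* 103 (2000) 209–235.

[17] D.B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Mathematical Programming* 62 (1993) 461–474.

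[18] D.A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time," *Journal of the ACM* 51 (2004) 385–463.

[19] D.M. Topkis, "Minimizing a submodular function on a lattice," *Operations Research* 26 (1978) 305–321.
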